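# Can On-Policy Distillation Be as Easy as Supervised Learning? A Characterization of Trap-Free Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The common objectives for *on-policy distillation (OPD)* fail in different ways, and the choice among them is made case by case. We ask whether one objective can succeed for every student on which supervised finetuning succeeds. We first determine exactly which sequence-level $f$-divergences are free of traps for all students with concave log-likelihoods. Among divergences whose gradients can be estimated from student rollouts, these are the *one-sided* ones, which give the same reward to all outputs that the student overproduces. Reverse KL and Jensen–Shannon have traps, and total variation is the only symmetric divergence without them. Guided by this characterization, we construct a sequence-level objective that uniformly approximates total variation. For any smooth architecture on which supervised finetuning is gradient dominated, stochastic gradient descent on this objective approaches the teacher from any initialization, using polynomially many student rollouts. For log-concave students that can represent the teacher, its rate is asymptotically minimax optimal up to a logarithm. Token-level OPD has no such general guarantee. It can turn an exponentially small capacity gap into complete failure, and it can cycle forever without any capacity gap.

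## 1 Introduction

In *on-policy distillation (OPD)*, a student language model generates outputs and a teacher supplies feedback on them (Agarwal et al., 2024; Gu et al., 2024). The objective can compare whole sequences or individual tokens, and it can use any of several divergences.

Strauss et al. (2026) showed that these choices shape optimization. Sequence-level reverse KL (RKL) has a *future agreement bias*: it steers the student toward prefixes after which the student already resembles the teacher. Token-level objectives avoid this bias, but under RKL and Jensen–Shannon (JS) they learn unlikely tokens much more slowly than under forward KL (FKL). The convergence results of that work concern tabular students. It leaves open how the parameterization changes the picture, when the sequence level is preferable, and how to select an objective for a given student and teacher.

No objective can be expected to optimize every architecture. A natural benchmark is *supervised finetuning (SFT)*: if gradient descent can fit the teacher's data with a given architecture, then training on-policy should add no further obstruction. We show that the standard OPD objectives miss this benchmark, and we construct one that meets it.

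### 1.1 Main Contributions

**Divergence axis: a characterization of trap-free objectives (Section 3).** With shared parameters, the future agreement bias can trap the student permanently. We give a necessary and sufficient condition for a sequence-level $f$-divergence to have no traps on log-concave students (Theorem 1). For on-policy training, the condition requires a reward that is constant wherever the student assigns more probability than the teacher. Traps are therefore caused by the divergence, and are not inherent to the sequence level.

**An objective that succeeds whenever SFT does (Section 4).** We construct an explicit sequence-level objective with an unbiased single-rollout gradient estimate. Our main result (Theorem 3) shows that it converges globally, in polynomially many rollouts, for any smooth architecture on which SFT is gradient dominated. The teacher need not be representable. No coverage assumption is made, and the time is only polylogarithmic in the inverse probability of unlikely tokens. Even without gradient domination, training cannot move the student appreciably farther from the teacher.

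**Granularity axis: token-level OPD can fail where SFT succeeds (Section 5).** For every smooth, strictly convex choice of divergence, we give two students that are covered by Theorem 3 and on which token-level OPD fails (Theorem 5). In one, it abandons a nearly perfect solution. In the other, it has an attracting cycle although the teacher is representable.

## 2 Preliminaries

**Notation.** Outputs $y\in\mathcal V^L$ are sequences of $L$ tokens from a finite vocabulary. The teacher $q$ and student $\pi_\theta$ are autoregressive and have full support. We write $q(c)$ for the probability of a prefix $c$ and $q(v|c)$ for a next-token probability, and likewise for $\pi_\theta$. Let
$$s_\theta(c):=\ln\frac{q(c)}{\pi_\theta(c)},\qquad s_\theta(\emptyset)=0 .$$
We omit the prompt. A random prompt can be treated as a first token with the same distribution under both models, since our upper bounds do not involve $|\mathcal V|$. We write $a_+=\max\{a,0\}$ and $\sigma(a)=1/(1+e^{-a})$.

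We measure error by $\mathrm{TV}(\theta)$, the total variation distance between $q$ and $\pi_\theta$ over complete outputs. This is the largest difference in their expected scores over all tasks scored in $[0,1]$.

**Students.** The parameter set $\Theta\subset\mathbb R^d$ is compact and convex, and each $\ln\pi_\theta(v|c)$ is twice continuously differentiable near $\Theta$. The student is *log-concave* if all these functions are concave on $\Theta$. This includes *linear* students, whose logits are affine in $\theta$, and hence tabular students and last-layer finetuning. The teacher is *realizable* if $q=\pi_{\theta^\star}$ for some $\theta^\star\in\Theta$.

Let $D_\Theta$ bound the diameter of $\Theta$, and let $R$ and $B$ satisfy, for all $\theta\in\Theta$, $c$, and $v$,
$$\|\nabla\ln\pi_\theta(v|c)\|\le R,\qquad \|\nabla^2\ln\pi_\theta(v|c)\|\le R^2,\qquad \ln\frac{q(v|c)}{\pi_\theta(v|c)}\le B .$$
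We take $B\ge1$ and $RD_\Theta\ge1$.

**OPD objectives.** Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and let $D_f(q\|\pi)=\sum_y\pi(y)f(q(y)/\pi(y))$. We assume that $f$ is not affine on any neighborhood of $1$, so that $D_f$ vanishes only at $\pi=q$. With $f'$ the right derivative, define the *reward*
$$r(u):=uf'(u)-f(u),\qquad r_0:=\lim_{u\downarrow0}r(u)\in[-\infty,\infty).$$
The reward is non-decreasing (Appendix A.1). *Sequence-level OPD* minimizes $D_f(q\|\pi_\theta)$, whose gradient, where it exists, is
$$-\,\mathbb E_{y\sim\pi_\theta}\Big[r\Big(\tfrac{q(y)}{\pi_\theta(y)}\Big)\nabla\ln\pi_\theta(y)\Big].\tag{1}$$
*Token-level OPD* does not differentiate through the prefix probabilities. Its gradient flow, projected onto $\Theta$, is
$$\dot\theta=-\sum\nolimits_{|c|<L}\pi_\theta(c)\,\nabla D_f\big(q(\cdot|c)\,\|\,\pi_\theta(\cdot|c)\big).\tag{2}$$
A *rollout* is an output sampled from the student, together with the teacher's next-token distributions at its prefixes.

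**Traps.** A point $\theta$ is *trapped* if no continuous path in $\Theta$ with non-increasing objective leads from $\theta$ to a global minimizer. We call $D_f$ *trap-free* if sequence-level OPD has no trapped point for any log-concave student with a realizable teacher.

## 3 Divergence Axis: Which Sequence-Level Objectives Are Trap-Free?

### 3.1 Shared Parameters Make the Future Agreement Bias Permanent

Consider the binary tree task of Strauss et al. (2026). The teacher goes left with probability $1-e^{-L}$ at the root and throughout the left subtree, and it is uniform in the right subtree. Let the student be uniform in the right subtree and go left with one shared probability $p=\sigma(\theta)$ everywhere else. This student is linear and can realize the teacher. Its sequence-level RKL is
$$\big(1+(L-1)p\big)\cdot\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(1-e^{-L})\big).$$
This is at most $3L(L+3)/16$ at $p=1/4$, and at least $(L-2\ln2)(L+1)/4$ at $p=1/2$. For $L\ge12$ the second value is larger. Hence, along every descent path from $p=1/4$, the probability of the correct output stays below $2^{-L}$.

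### 3.2 An Exact Characterization

The following theorem identifies the divergences for which this cannot happen.

**Theorem 1** (proof in Appendix A.1)**.** *The divergence $D_f$ is trap-free if and only if $r_0>-\infty$ and there exists $\lambda\ge0$ such that*
$$\big(r(u)-r_0\big)\ln u\ \ge\ \lambda\,(u-1)\qquad\text{for all }u>0.\tag{3}$$
*In that case, for every log-concave student with $q=\pi_{\theta^\star}$, the objective is non-increasing along the segment from any $\theta\in\Theta$ to $\theta^\star$.*

**Interpretation.** Subtracting $r_0$ from the reward leaves Equation (1) unchanged. The gradient is then that of an SFT loss with non-negative weights $\pi_\theta(y)(r(u_y)-r_0)$, where $u_y=q(y)/\pi_\theta(y)$. On this weighted data, the teacher's log-likelihood exceeds the student's by $\sum_y\pi_\theta(y)(r(u_y)-r_0)\ln u_y$. Condition (3) says that this quantity is never negative. In other words, the student is never trained on data that it already explains better than the teacher.

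Condition (3) holds with $\lambda=0$ exactly when $r$ is constant on $(0,1)$. We call such divergences *one-sided*.

| Sequence-level divergence | Reward, up to an additive constant | Trap-free? |
|---|---|---|
| RKL | $\ln u$ | no |
| JS | $\frac12\ln(1+u)$ | no |
| Squared Hellinger | $\sqrt u$ | no |
| FKL + RKL | $u+\ln u$ | no |
| FKL | $u$ | yes, with $\lambda=1$ |
| Total variation | $\mathbb 1[u\ge1]$ | yes, one-sided |
| RKL with its reward clipped at zero | $(\ln u)_+$ | yes, one-sided |

Trap-free divergences that need $\lambda>0$ depend on outputs that the student almost never generates, so they cannot be used on-policy.

**Corollary 1** (proof in Appendix A.2)**.** *Let $D_f$ be trap-free.*

- *Suppose that it is not one-sided. Then, for all large $L$, there are two teachers for which a coordinate of (1), at the uniform tabular student, has opposite signs and magnitude $\Omega(1/L)$. Yet the two teachers give identical feedback on $n$ rollouts with probability at least $1-n2^{1-L}$.*
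- *Suppose that it is symmetric in its two arguments. Then it is a multiple of total variation.*

For divergences that stay bounded when the student drops a mode of the teacher, traps occur already for linear students, and they can be almost maximally far from the teacher. This covers RKL, JS, and squared Hellinger.

**Theorem 2** (proof in Appendix A.3)**.** *Suppose that $\lim_{u\to\infty}f(u)/u<\infty$ and that $D_f$ is not one-sided. For every $\epsilon\in(0,1)$, there are a one-parameter linear student with $L=3$, a realizable teacher, and an initialization from which every path of non-increasing objective satisfies $\mathrm{TV}>1-\epsilon$ throughout.*

## 4 A Sequence-Level Objective That Succeeds Whenever SFT Does

### 4.1 The Clipped Objective

The absence of traps does not imply fast optimization. A poor student may almost never generate a complete output that the teacher prefers, and then a bounded one-sided divergence is nearly flat. We remove this plateau by also applying the loss to prefixes, including prefixes of fractional length.

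Fix $\mu\in(0,1]$. Define a clipped reward $\psi$ and a loss $\kappa$ by
$$\psi(s):=\min\{1,\ s_+/\mu\},\qquad \kappa(s):=\int_0^{s_+}\psi(a)e^{-a}\,da .$$
For an output $y$, let $t\mapsto s_\theta(y;t)$ be the piecewise linear function on $[0,L]$ that equals $s_\theta(y_{\le l})$ at each integer $l$. The *clipped objective* is
$$\mathcal L_{\rm clip}(\theta):=\mathbb E_{y\sim q}\Big[\kappa\big(s_\theta(y)\big)+\frac\mu L\int_0^L\kappa\big(s_\theta(y;t)\big)\,dt\Big].\tag{4}$$

The first term is the one-sided divergence with reward $\psi(\ln u)$. The second term credits the student for keeping up with the teacher for longer. The interpolation handles unlikely tokens. Such a token can move $s_\theta$ from $0$ to $B$ in one step, jumping over the range where $\kappa$ has appreciable slope. The interpolated path must spend time at least $1/B$ in that range.

**On-policy gradient estimate.** Although (4) is an expectation over the teacher, its gradient can be estimated without teacher samples. Draw $y\sim\pi_\theta$ and $\tau\sim\mathrm{Unif}[0,1]$, put $c_l=y_{<l}$, and let
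$$\hat g:=-\psi\big(s_\theta(y)\big)\nabla\ln\pi_\theta(y)-\frac\mu L\sum_{l=1}^L\sum_{v\in\mathcal V}\omega_{l,v}\Big[\nabla\ln\pi_\theta(c_l)+\tau\nabla\ln\pi_\theta(v|c_l)\Big],$$
$$\omega_{l,v}:=q(v|c_l)^{1-\tau}\,\pi_\theta(v|c_l)^{\tau}\ \psi\Big(s_\theta(c_l)+\tau\ln\tfrac{q(v|c_l)}{\pi_\theta(v|c_l)}\Big).$$
Like full-vocabulary token-level OPD, this takes one rollout and one backward pass.

**Lemma 1** (proof in Appendix A.4)**.** *For every student, teacher, and $\theta\in\Theta$,*
$$\mathrm{TV}(\theta)-\mu/2\ \le\ \mathcal L_{\rm clip}(\theta)\ \le\ \mathrm{TV}(\theta)+\mu,$$
*and $\mathcal L_{\rm clip}(\theta)=0$ if and only if $\pi_\theta=q$. Moreover, $\mathbb E\hat g=\nabla\mathcal L_{\rm clip}(\theta)$, $\mathbb E\|\hat g\|^2\le6LR^2$, and $\nabla\mathcal L_{\rm clip}$ is $(5LR^2/\mu)$-Lipschitz on $\Theta$.*

### 4.2 Global Convergence for General Architectures

**What it means for SFT to succeed.** Consider finetuning on teacher outputs that are cut at a random length and then filtered by an arbitrary rule. Such data is described by weights $w(c)\ge0$ on non-empty prefixes with $\sum_{l=1}^L\max_{|c|=l}w(c)\le1$. We call these weights *admissible*. On this data, the student's cross-entropy minus the teacher's is
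$$\mathcal S_w(\theta):=\sum\nolimits_c q(c)\,w(c)\,s_\theta(c).$$
For a differentiable function $F$, let $\mathrm{gap}(F,\theta):=\max_{\theta'\in\Theta}\langle\nabla F(\theta),\theta-\theta'\rangle$. It is zero exactly at the stationary points of $F$ on $\Theta$.

**Definition 1.** For $K\ge1$ and $\Delta\ge0$, SFT is *$(K,\Delta)$-gradient dominated* if $\mathcal S_w(\theta)\le K\cdot\mathrm{gap}(\mathcal S_w,\theta)+\Delta$ for all admissible $w$ and all $\theta\in\Theta$.

This condition involves only supervised learning on fixed data. It asks that, when SFT stalls, the student fit the data nearly as well as the teacher. The constant $\Delta$ accounts for a capacity gap.

**Proposition 1** (proof in Appendix A.5)**.** *Let $\Delta^\star:=\min_{\theta\in\Theta}\mathbb E_{y\sim q}[s_\theta(y)_+]$. Then $\Delta^\star\le(1+LB)\min_\theta\mathrm{TV}(\theta)$. For every log-concave student, SFT is $(1,\Delta^\star)$-gradient dominated. For any student whose logits differ from their first-order Taylor expansions by at most $\nu$ between any two points of $\Theta$, SFT is $(1,\Delta^\star+2L\nu)$-gradient dominated.*

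The last case covers wide networks in their nearly linear regime (Liu et al., 2020). Section 5 gives a strongly nonlinear example.

**Reduction to SFT.** The key fact holds for every architecture. The gradient of the clipped objective is always an SFT gradient, on data where the teacher has a quantifiable lead.

**Lemma 2** (proof in Appendix A.6)**.** *For every student, teacher, and $\theta\in\Theta$, there are admissible weights $w$ such that*
$$\nabla\mathcal L_{\rm clip}(\theta)=2\nabla\mathcal S_w(\theta)\qquad\text{and}\qquad\mathcal S_w(\theta)\ \ge\ \frac{\mu}{28LB}\,\mathcal L_{\rm clip}(\theta).$$

So if the clipped objective is stationary at a student that differs from the teacher, then some SFT loss is stationary there too, at a value worse than the teacher's. This leads to our main result.

**Theorem 3** (proof in Appendix A.7)**.** *From any $\theta_0\in\Theta$, run $T$ steps of projected stochastic gradient descent on $\mathcal L_{\rm clip}$, with learning rate $\mu/(10LR^2)$ and with $\hat g$ averaged over $T$ rollouts per step. Then the following hold.*

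- ***No degradation.*** *For every student and teacher, $\mathbb E\,\mathrm{TV}(\theta_t)\le\mathrm{TV}(\theta_0)+3\mu$ for all $t\le T$.*
- ***Global convergence.*** *If SFT is $(K,\Delta)$-gradient dominated and $T\ge1000\,K^2L^3B^2R^2D_\Theta^2\,\mu^{-4}\ln(2/\mu)$, then*
$$\mathbb E\,\mathrm{TV}(\theta_T)\ \le\ 4\mu+\frac{28LB}{\mu}\,\Delta .$$

The initial student may generate the teacher's typical outputs with probability exponentially small in $L$. A token of probability $p$ enters the bound through $\ln(1/p)$. By comparison, the lower bounds of Strauss et al. (2026) for RKL and JS grow as a power of $1/p$, up to a logarithm.

### 4.3 An Optimal Rate for Log-Concave Students

For log-concave students with a realizable teacher, one rollout per step suffices, and the error tends to zero for every fixed $\mu$.

**Theorem 4** (proof in Appendix A.8)**.** *Let $\Lambda=1+\ln T$ and $\varepsilon_T=RD_\Theta\sqrt{L\Lambda/T}$.*

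- ***Upper bound.*** *Let the student be log-concave and the teacher realizable. From any initialization, projected stochastic gradient descent on $\mathcal L_{\rm clip}$, with one rollout per step and learning rate $\mu/(12LR^2\Lambda)$, satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathrm{TV}(\theta_t)\ \le\ 6\varepsilon_T+\frac{91LB}{\mu^2}\,\varepsilon_T^2 .$$
- ***Lower bound.*** *For all $L\ge2$, $D_\Theta\ge1$, and $T\ge LD_\Theta^2$, there is a linear student with $R=B=1$ for which the following holds. Every algorithm that observes the teacher along $T$ outputs of its choice has expected total variation error $\Omega(D_\Theta\sqrt{L/T})$ for some realizable teacher.*

## 5 Granularity Axis: Token-Level OPD Can Fail Where SFT Succeeds

For a log-concave student with a realizable teacher, token-level FKL is an instance of online convex optimization, and it succeeds by the argument of Ross et al. (2011). We show that neither assumption can be relaxed to Definition 1.

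**Theorem 5** (proof in Appendix A.9)**.** *Let $f$ be infinitely differentiable with $f''>0$, as holds for FKL, RKL, JS, and their mixtures. Fix $\epsilon\in(0,1)$.*

- ***An exponentially small capacity gap.*** *There is $c_0>0$ such that, for all large $L$, there are a one-parameter linear student and a teacher with $\min_\theta\mathrm{TV}(\theta)\le e^{-c_0L}$, $R=1$, and $B,D_\Theta\le L$. From every initialization, including the best one, the flow (2) eventually reaches $\mathrm{TV}>1-\epsilon$ and stays there.*
- ***A nonlinear parameterization.*** *There are a smooth three-parameter student with $L=3$ and a realizable teacher such that SFT is $(K,0)$-gradient dominated for some finite $K$. Yet the flow (2) has an attracting periodic orbit on which $\mathrm{TV}>1-\epsilon$.*

By Proposition 1 and Theorem 3, the clipped objective attains expected error $4\mu+e^{-\Omega(L)}/\mu$ on the first instance and $4\mu$ on the second.

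**Why token-level OPD fails.** In the first instance, a rare mistake leads to a long continuation that the student cannot imitate. Trying to imitate it makes the mistake more likely, and the update does not account for this cost. In the second instance, the student improves a branch while visiting it often and degrades it while visiting it rarely. Every update looks like progress, although the student returns to where it began.

On the second instance, the gradient of sequence-level RKL vanishes only at the teacher. Thus the parameterization can reverse the preference for the token level that Section 3.1 might suggest.

## 6 Related Work

**Analyses of OPD dynamics.** Our starting point is Strauss et al. (2026). Zhao et al. (2026) prove a local guarantee for token-level OPD when the teacher is near the initial student in parameter space. Liu et al. (2026) construct a class of two policies, with exponentially small misspecification, on which token-level refitting retains the bad policy once it is selected. The first part of Theorem 5 uses the same mechanism, and shows in addition that the good solution is unstable. Non-convergence of related methods is known for value aggregation (Cheng and Boots, 2018) and for temporal-difference learning with nonlinear approximation (Tsitsiklis and Van Roy, 1997).

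**Total variation and clipped rewards.** Sequence-level $f$-divergences, including total variation, have been used for distillation and alignment (Wen et al., 2023; Go et al., 2023), and Equation (1) appears in the latter work. Xiao et al. (2026) study token-level total variation for OPD and record the one-sided formula for its sequence-level counterpart. Our prefix term resembles the acceptance-length loss for speculative decoding of Li et al. (2026). Discarding negative advantages appears in self-imitation learning (Oh et al., 2018), and policy updates have long been viewed as weighted regression (Peters and Schaal, 2007). To our knowledge, the characterization in Theorem 1 and the global guarantee in Theorem 3 are new.

**Learning under misspecification.** Approximation factors independent of $L$ are attainable in squared Hellinger distance by methods that search over the whole class (Rohatgi et al., 2025; Liu et al., 2026). For linear models learned from teacher samples, efficient methods and hardness results are given by Rohatgi et al. (2025) and Jiang et al. (2026). We do not improve their approximation factors. Our question is which objectives make plain on-policy gradient descent succeed.

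**Optimization tools.** Gradient domination is a standard route to global convergence of policy gradient methods (Agarwal et al., 2021; Bhandari and Russo, 2024). The resulting bounds typically contain a distribution mismatch coefficient, which can be exponential in $L$. Lemma 2 has no such coefficient. Once it is available, our convergence proofs adapt standard arguments for projected stochastic gradients (Ghadimi et al., 2016), weakly quasi-convex objectives (Hardt et al., 2018), and self-bounding gradients (Srebro et al., 2010).

## 7 Conclusion

We characterized the trap-free sequence-level divergences and showed that on-policy training requires a one-sided one. Applying a one-sided loss along interpolated prefixes gives a single objective that tracks total variation and inherits global convergence from SFT. Neither sequence-level RKL nor the standard token-level objectives inherit this property.

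### 7.1 Limitations and Future Work

**Size of the bounds.** The polynomial in Theorem 3 is large. For log-concave students, its bound multiplies the best achievable total variation by $O(L^2B^2/\mu)$, so it is informative only for small capacity gaps. We do not know the best factor for an on-policy objective.

**Scope of the characterization.** Theorem 1 is exact for log-concave students. For the smaller class of linear students, Theorems 1 and 2 give an exact answer only when $\lim_{u\to\infty}f(u)/u<\infty$.

**Practice.** We report no experiments, and we do not prove that trained Transformers satisfy Definition 1. Our goal is also to match the teacher's distribution. Learning to recover from prefixes that the teacher would never produce is a different goal, and the clipped objective gives it little weight.

## A Deferred Proofs

### A.1 Proof of Theorem 1

For $0<u<u'$, convexity gives
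$$u\big(f'(u')-f'(u)\big)\le r(u')-r(u)\le u'\big(f'(u')-f'(u)\big).$$
So $r$ is non-decreasing and right-continuous, and it is constant on an open interval exactly when $f$ is affine there. Applying the tangent inequality for $f$ at $q(y)/\pi(y)$ gives, for any two distributions $\pi,\pi'$ with full support,
$$D_f(q\|\pi')-D_f(q\|\pi)\ \ge\ -\sum_y r\Big(\tfrac{q(y)}{\pi(y)}\Big)\big(\pi'(y)-\pi(y)\big).\tag{5}$$
The right side is unchanged if a constant is subtracted from $r$.

**Sufficiency.** Let $\pi_t$ be the student at $\theta^\star+t(\theta-\theta^\star)$. Fix $t\in(0,1)$ and put $u_y=q(y)/\pi_t(y)$. Concavity of $t\mapsto\ln\pi_t(y)$ and $\pi_0=q$ give $-\partial_t\ln\pi_t(y)\ge(\ln u_y)/t$. By (5) and (3), the lower right derivative of $t\mapsto D_f(q\|\pi_t)$ is at least
$$\frac1t\sum_y\pi_t(y)\big(r(u_y)-r_0\big)\ln u_y\ \ge\ \frac\lambda t\sum_y\pi_t(y)(u_y-1)=0 .$$
A continuous function with non-negative lower right derivative is non-decreasing. Hence moving from $t=1$ to $t=0$ never increases the objective.

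**Necessity.** Suppose that the condition fails. For $u_1<1<u_2$, let $p_1=\frac{u_2-1}{u_2-u_1}$ and $p_2=\frac{1-u_1}{u_2-u_1}$, so that $p_1+p_2=p_1u_1+p_2u_2=1$.

If $r_0=-\infty$, choose any such $u_1,u_2$. Otherwise let $G(u)=(r(u)-r_0)\ln u$, and note that $G(u)/(u-1)\ge0$. Since no $\lambda$ satisfies (3), we can choose $u_1<1<u_2$ with $\frac{G(u_1)}{u_1-1}>\frac{G(u_2)}{u_2-1}$. This is equivalent to $p_1G(u_1)+p_2G(u_2)<0$.

Take $L=1$, $\mathcal V=\{0,1,2\}$, $\Theta=[0,1]$, and a small $\zeta>0$. Define
$$\pi_t(i)=(1-\zeta^2)\,p_i\,u_i^{1-t}e^{-\zeta t}\quad(i=1,2),\qquad\pi_t(0)=1-\pi_t(1)-\pi_t(2),$$
and let $q=\pi_0$. The first two functions are log-linear in $t$. The third is concave, with endpoint values $\zeta^2$ and $1-(1-\zeta^2)e^{-\zeta}$, so it is positive and log-concave. The only global minimizer is $t=0$, since $\pi_t(2)$ is strictly decreasing.

At $t=1$, the teacher-to-student ratios are $u_ie^\zeta$ for $i=1,2$, and $u_0:=\zeta^2/\pi_1(0)$, which tends to $0$ with $\zeta$. By (5), $D_f(q\|\pi_t)-D_f(q\|\pi_1)\ge(1-t)Z_\zeta+o(1-t)$ as $t\uparrow1$, where
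$$Z_\zeta=-\sum_{i=1,2}\big(r(u_ie^\zeta)-r(u_0)\big)\,\pi_1(i)\,(\ln u_i+\zeta).$$
Let $\zeta\downarrow0$. If $r_0$ is finite, then $Z_\zeta\to-\sum_ip_iG(u_i)>0$. If $r_0=-\infty$, then $Z_\zeta\to+\infty$, because $\sum_ip_i\ln u_i<0$ by Jensen's inequality. So for small $\zeta$, some $t\in(0,1)$ has a larger objective than $t=1$, and $t=1$ is trapped. ∎

### A.2 Proof of Corollary 1

**Estimation.** If $D_f$ is not one-sided, then (3) holds with $\lambda>0$. Let $\mathcal V=\{0,1\}$, $\delta=2^{-L}$, and $c=1^{L-1}$. Both teachers emit $1$ with probability $1-\delta$ at every proper prefix of $c$. At $c$, one emits $1$ with probability $1-\delta$ and the other with probability $\delta$. Both are uniform elsewhere. They differ only at $c$, which a rollout of the uniform student visits with probability $2^{1-L}$.

Under either teacher, the two completions of $c$ have ratios $u^+=2^L(1-\delta)^L\ge2^{L-1}$ and $u^-\le1$. The coordinate of (1) for the logit of token $1$ at $c$ equals $\pm2^{-L-1}(r(u^+)-r(u^-))$, with opposite signs for the two teachers. By (3),
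$$r(u^+)-r(u^-)\ \ge\ \lambda\,\frac{2^{L-1}-1}{(L-1)\ln2}+r_0-r(1),$$
so the magnitude is $\Omega(1/L)$.

**Symmetry.** The function $uf(1/u)$ generates the divergence with its arguments exchanged. Replacing $f$ by its average with this function, we may assume that $f(u)=uf(1/u)$. On $(0,1]$ we have $f(u)=uf'(u)-r(u)\le|f'(1)|-r_0$. Hence $f(u)/u=f(1/u)$ is bounded above on $[1,\infty)$.

Almost everywhere, $(f(u)/u)'=r(u)/u^2$. If $\lambda>0$, then (3) and $\int_2^\infty\frac{du}{u\ln u}=\infty$ force $f(u)/u\to\infty$, a contradiction. So $\lambda=0$, and $f(u)=a(1-u)$ on $(0,1]$ for some $a$. Symmetry then gives $f(u)=a|u-1|$. ∎

### A.3 Proof of Theorem 2

Since $r$ is not constant on $(0,1)$, there is $b\in(0,1)$ with $r(b)<r(1^-)$. Let $\alpha=\epsilon/2$, $\mathcal V=\{0,1\}$, $\Theta=[0,1]$, and $M>0$. The student emits token $1$ with the following probabilities.

| Prefix | $\emptyset$ | $0$ | $1$ | $10$ | all others |
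|---|---|---|---|---|---|
| Probability | $\alpha$ | $\sigma(M\theta+\sigma^{-1}(\alpha))$ | $\sigma(\theta)$ | $\sigma(M\theta+\sigma^{-1}(b))$ | $1/2$ |

The teacher is $\pi_0$. Fix $\theta>0$, put $p=\sigma(\theta)$, and let $M\to\infty$. An output whose student probability tends to zero contributes $q(y)\lim_{u\to\infty}f(u)/u$ in the limit, which is finite. Therefore $D_f(q\|\pi_\theta)\to C+\alpha h(p)$, where $C$ does not depend on $\theta$ and
$$h(p)=p\,f\Big(\frac1{2p}\Big)+(1-p)\,f\Big(\frac b{2(1-p)}\Big).$$
Almost everywhere, $h'(p)=r\big(\frac b{2(1-p)}\big)-r\big(\frac1{2p}\big)$, which tends to $r(b)-r(1^-)<0$ as $p\downarrow1/2$. So there are $0<\theta_1<\theta_2\le1$ with $h(\sigma(\theta_1))>h(\sigma(\theta_2))$.

For large $M$, the objective is thus larger at $\theta_1$ than at $\theta_2$. Every non-increasing path from $\theta_2$ stays above $\theta_1$. On such a path, the prefix $01$ shows that
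$$\mathrm{TV}\ge(1-\alpha)\big(\sigma(M\theta_1+\sigma^{-1}(\alpha))-\alpha\big).$$
The right side tends to $(1-\alpha)^2>1-\epsilon$ as $M\to\infty$. ∎

### A.4 Proof of Lemma 1

**Approximation.** We have $\mathrm{TV}(\theta)=\mathbb E_{y\sim q}[(1-e^{-s_\theta(y)})_+]$ and
$$0\le(1-e^{-s})_+-\kappa(s)\le\int_0^\mu(1-a/\mu)\,da=\mu/2 .$$
The second term of (4) lies in $[0,\mu]$, which gives both bounds. If $\pi_\theta\ne q$, then some output has $s_\theta(y)>0$, so $\mathcal L_{\rm clip}(\theta)>0$. If $\pi_\theta=q$, all terms vanish.

**Change of measure.** For a triple $j=(c,v,\tau)$, let $s_\theta(j)=(1-\tau)s_\theta(c)+\tau s_\theta(cv)$. Define a measure $Q$ on triples, independent of $\theta$, by
$$\int H\,dQ=\mathbb E_{y\sim q}\Big[H(y_{<L},y_L,1)+\frac\mu L\sum_{l=1}^L\int_0^1H(y_{<l},y_l,\tau)\,d\tau\Big].$$
Then $\mathcal L_{\rm clip}(\theta)=\int\kappa(s_\theta)\,dQ$. Given $y\sim\pi_\theta$ and $\tau\sim\mathrm{Unif}[0,1]$, define a random measure $\hat P$ by
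$$\int H\,d\hat P=H(y_{<L},y_L,1)+\frac\mu L\sum_{l,v}q(v|y_{<l})^{1-\tau}\pi_\theta(v|y_{<l})^\tau H(y_{<l},v,\tau).$$
By Hölder's inequality, its total mass is at most $1+\mu\le2$. The identity $q(cv)\,e^{-s_\theta(c,v,\tau)}=\pi_\theta(c)\,q(v|c)^{1-\tau}\pi_\theta(v|c)^\tau$ yields
$$\mathbb E\int H\,d\hat P=\int He^{-s_\theta}\,dQ.\tag{6}$$
Since $\hat g=\int\psi(s_\theta)\nabla s_\theta\,d\hat P$ and $\kappa'(s)=\psi(s)e^{-s}$, we get $\mathbb E\hat g=\nabla\mathcal L_{\rm clip}(\theta)$.

**Second moment.** Under $\pi_\theta$, the sequence $\nabla\ln\pi_\theta(y_{\le l})$ is a martingale with increments of norm at most $R$. Its second moment is therefore at most $lR^2$. Also $\|\nabla s_\theta(y_{<l},v,\tau)\|^2\le2\|\nabla\ln\pi_\theta(y_{<l})\|^2+2R^2$. Hence
$$\mathbb E\int\|\nabla s_\theta\|^2\,d\hat P\le LR^2+2\mu LR^2\le3LR^2.\tag{7}$$
The Cauchy–Schwarz inequality gives $\mathbb E\|\hat g\|^2\le6LR^2$.

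**Smoothness.** The function $\kappa'$ is Lipschitz, with $|\kappa''(s)|\le e^{-s}/\mu$ away from $s\in\{0,\mu\}$. So along any unit-speed segment in $\Theta$, the derivative of $\kappa'(s_\theta)\nabla s_\theta$ has norm at most $e^{-s_\theta}(\|\nabla s_\theta\|^2/\mu+LR^2)$ almost everywhere. By (6) and (7), the integral of this bound against $Q$ is at most $3LR^2/\mu+2LR^2\le5LR^2/\mu$. ∎

### A.5 Proof of Proposition 1

For $s\ge0$, the inequality $(1+s)e^{-s}\le1$ gives $s\le(1+s)(1-e^{-s})$. Since $s_\theta(y)\le LB$, this proves the bound on $\Delta^\star$.

Let $\theta^\star$ attain $\Delta^\star$. The function $u(\ln u)_+$ is convex, so the data processing inequality gives $\mathbb E_q[s_{\theta^\star}(y_{\le l})_+]\le\Delta^\star$ for every $l$. Thus $\mathcal S_w(\theta^\star)\le\Delta^\star$ for admissible $w$. For a log-concave student, $\mathcal S_w$ is convex, and so
$$\mathcal S_w(\theta)\le\langle\nabla\mathcal S_w(\theta),\theta-\theta^\star\rangle+\mathcal S_w(\theta^\star)\le\mathrm{gap}(\mathcal S_w,\theta)+\Delta^\star .$$
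For the last claim, each coordinate of $-\ln\mathrm{softmax}$ is convex and $2$-Lipschitz in the maximum norm. Hence $s_{\theta^\star}(c)\ge s_\theta(c)+\langle\nabla s_\theta(c),\theta^\star-\theta\rangle-2L\nu$, and the display holds with $2L\nu$ added. ∎

### A.6 Proof of Lemma 2

**Part I: the weights.** Fix $\theta$ and let $k(j)=\kappa'(s_\theta(j))\in[0,1]$. For a prefix $c=c'v'$ of length $l\ge1$, define
$$2w(c)=\mathbb 1[l=L]\,k(c',v',1)+\frac\mu L\int_0^1\Big(\tau\,k(c',v',\tau)+\mathbb 1[l<L]\,(1-\tau)\sum_vq(v|c)\,k(c,v,\tau)\Big)d\tau .$$
Then $2w(c)\le\mathbb 1[l=L]+\mu/L$, so $w$ is admissible. Collecting the coefficient of each $s_{\theta'}(c)$ shows that $2\mathcal S_w(\theta')=\int k\,s_{\theta'}\,dQ$ for every $\theta'$. Differentiating at $\theta'=\theta$ gives $2\nabla\mathcal S_w(\theta)=\nabla\mathcal L_{\rm clip}(\theta)$.

**Part II: the teacher's lead.** Let $\varphi(s)=s\kappa'(s)\ge0$, and define
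$$\mathcal A_y=\varphi\big(s_\theta(y)\big)+\frac\mu L\int_0^L\varphi\big(s_\theta(y;t)\big)\,dt,\qquad\mathcal A(\theta)=\mathbb E_{y\sim q}\,\mathcal A_y=2\mathcal S_w(\theta).$$
It suffices to show that, for each $y$, the bracket in (4) is at most $(14LB/\mu)\mathcal A_y$.

Suppose first that $s_\theta(y;t)\le1$ for all $t$. For $s\le1$ we have $\kappa(s)\le s\psi(s)\le e\varphi(s)$. So the bracket is at most $e\mathcal A_y$.

Otherwise, let $t_1$ be the first time at which $s(t):=s_\theta(y;t)$ equals $1$. We have $s(0)=0$, $s'(t)\le B$, and $\psi(a)\ge a$ on $[0,1]$. Hence
$$\int_0^{t_1}\varphi(s(t))\,dt\ \ge\ \frac1B\int_0^{t_1}\varphi(s(t))\,s'(t)\,dt=\frac1B\int_0^1\varphi(a)\,da\ \ge\ \frac1B\int_0^1a^2e^{-a}\,da=\frac{2-5/e}{B}>\frac1{7B}.\tag{8}$$
Thus $\mathcal A_y\ge\mu/(7LB)$, while the bracket is at most $2$. ∎

### A.7 Proof of Theorem 3

Write $\mathcal L=\mathcal L_{\rm clip}$ and $\beta=5LR^2/\mu$, and let $g_t$ be the minibatch gradient. The learning rate is $1/(2\beta)$, so $\theta_{t+1}$ minimizes $\langle g_t,\theta-\theta_t\rangle+\beta\|\theta-\theta_t\|^2$ over $\Theta$. By Lemma 1 and Young's inequality,
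$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)+\langle g_t,\theta_{t+1}-\theta_t\rangle+\beta\|\theta_{t+1}-\theta_t\|^2+\frac{\|g_t-\nabla\mathcal L(\theta_t)\|^2}{2\beta}.$$
The last term has conditional mean at most $6LR^2/(2\beta T)\le\mu/T$.

Let $\bar\theta_t$ attain $\mathrm{gap}(\mathcal L,\theta_t)$, and let $\gamma\in[0,1]$. Replacing $\theta_{t+1}$ by $\theta_t+\gamma(\bar\theta_t-\theta_t)$ on the right side can only increase it. Therefore
$$\mathbb E[\mathcal L(\theta_{t+1})\mid\theta_t]\le\mathcal L(\theta_t)-\gamma\,\mathrm{gap}(\mathcal L,\theta_t)+\beta\gamma^2D_\Theta^2+\mu/T.\tag{9}$$

**No degradation.** Taking $\gamma=0$ gives $\mathbb E\mathcal L(\theta_t)\le\mathcal L(\theta_0)+\mu$ for $t\le T$. By Lemma 1, $\mathbb E\,\mathrm{TV}(\theta_t)\le\mathrm{TV}(\theta_0)+5\mu/2$.

**Global convergence.** Let $C=14KLB/\mu$ and $F=28LB\Delta/\mu$. Lemma 2 and Definition 1 give $\mathcal L(\theta)\le C\,\mathrm{gap}(\mathcal L,\theta)+F$ for all $\theta\in\Theta$. With $e_t=\mathbb E\mathcal L(\theta_t)-F$, Equation (9) implies
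$$e_{t+1}\le(1-\gamma/C)\,e_t+\beta\gamma^2D_\Theta^2+\mu/T .$$
Since $e_0\le2$, we obtain $e_T\le2\exp(-\gamma T/C)+C\beta\gamma D_\Theta^2+\mu$. Choose $\gamma=\mu/(C\beta D_\Theta^2)\le1$, so that the middle term equals $\mu$. The first term is at most $\mu$ once
$$T\ge\frac{C^2\beta D_\Theta^2}{\mu}\ln\frac2\mu=980\,K^2L^3B^2R^2D_\Theta^2\,\mu^{-4}\ln\frac2\mu .$$
Then $\mathbb E\mathcal L(\theta_T)\le F+3\mu$, and Lemma 1 completes the proof. ∎

### A.8 Proof of Theorem 4

**Upper bound, part I: the lead controls the error.** We use $\mathcal A_y$ and $\mathcal A$ from Appendix A.6. Put $s=s_\theta(y)$. If $0<s<\mu$, then $s\le\sqrt{e\mu\varphi(s)}$. If $\mu\le s\le1$, then $s\le e\varphi(s)$. If $s>1$, then $1\le(7LB/\mu)\mathcal A_y$ by (8). Since $(1-e^{-s})_+\le\min\{s_+,1\}$, Jensen's inequality gives
$$\mathrm{TV}(\theta)\le\sqrt{e\mu\,\mathcal A(\theta)}+\frac{7LB}\mu\,\mathcal A(\theta).\tag{10}$$
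Each $s_\theta(j)$ is convex in $\theta$ and vanishes at $\theta^\star$. Hence $\langle\nabla s_\theta(j),\theta-\theta^\star\rangle\ge s_\theta(j)$, and
$$\langle\nabla\mathcal L_{\rm clip}(\theta),\theta-\theta^\star\rangle\ge\mathcal A(\theta).\tag{11}$$

**Upper bound, part II: the lead controls the noise.** We use Theorem 3.5 of Pinelis (1994). If $(M_l)$ is a martingale in a Hilbert space with $M_0=0$ and increments of norm at most $R$, then $\Pr(\max_{l\le L}\|M_l\|\ge a)\le2e^{-a^2/(2LR^2)}$.

Apply this to $M_l=\nabla\ln\pi_\theta(y_{\le l})$ with $a^2=2LR^2\Lambda$. Outside an event of probability at most $2e^{-\Lambda}$, we have $\|\nabla s_\theta\|^2\le(a+R)^2\le6LR^2\Lambda$ on the support of $\hat P$. In that case, Cauchy–Schwarz and $\psi(s)^2\le s\psi(s)/\mu$ give
$$\|\hat g\|^2\le\frac{12LR^2\Lambda}{\mu}\int s_\theta\,\psi(s_\theta)\,d\hat P .$$
By (6), the integral has mean $\mathcal A(\theta)$. We also always have $\|\hat g\|\le2LR$. With $\eta$ the stated learning rate, it follows that
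$$\mathbb E\|\hat g\|^2\le\mathcal A(\theta)/\eta+8L^2R^2e^{-\Lambda}.\tag{12}$$

**Upper bound, part III: summing.** Projection is non-expansive, so (11) and (12) give
$$\mathbb E\|\theta_{t+1}-\theta^\star\|^2\le\mathbb E\|\theta_t-\theta^\star\|^2-\eta\,\mathbb E\mathcal A(\theta_t)+8\eta^2L^2R^2e^{-\Lambda}.$$
Summing over $t$ and using $L/T\le\varepsilon_T^2$,
$$\frac1T\sum_{t<T}\mathbb E\mathcal A(\theta_t)\le\frac{D_\Theta^2}{\eta T}+8\eta L^2R^2e^{-\Lambda}\le\frac{12\varepsilon_T^2}{\mu}+\frac LT\le\frac{13\varepsilon_T^2}\mu .$$
The bound follows from (10), Jensen's inequality, and $\sqrt{13e}<6$.

**Lower bound.** Let $d=2T$, $\mathcal V=\{1,\dots,d\}$, $a=D_\Theta/(2\sqrt d)$, and $\Theta=[-a,a]^d$. The first token is uniform. If it equals $i$, then at every later position the even tokens have logit $\theta_i$ and the odd tokens have logit $0$. Since $2a\sqrt L\le1$, we may take $R=B=1$.

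Draw $\theta^\star$ uniformly from $\{\pm a\}^d$. Each observed output reveals only one coordinate. Conditionally on the algorithm's observations, at least $d/2$ coordinates are therefore still uniform. Let $\rho$ be the total variation distance between $L-1$ independent flips of $\mathrm{Ber}(\sigma(a))$ and of $\mathrm{Ber}(\sigma(-a))$. By the triangle inequality, the outputs starting with an unseen index contribute at least $\rho/(2d)$ to the expected error. So the expected error is at least $\rho/4$.

To bound $\rho$, let $m\ge L/3$ be the largest odd integer below $L$. The probability that a majority of $m$ flips of $\mathrm{Ber}(p)$ are heads has derivative $m\binom{m-1}{(m-1)/2}(p(1-p))^{(m-1)/2}$ in $p$. This is $\Omega(\sqrt m)$ for $|p-\frac12|\le\frac1{4\sqrt m}$, an interval that contains $\sigma(\pm a)$. Hence $\rho=\Omega(a\sqrt L)=\Omega(D_\Theta\sqrt{L/T})$. ∎

### A.9 Proof of Theorem 5

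Let $\mathcal V=\{0,1\}$. For $p=\sigma(z)$ and $b\in(0,1)$,
$$-\frac{d}{dz}D_f\big(\mathrm{Ber}(b)\,\|\,\mathrm{Ber}(p)\big)=p(1-p)\Big[r\Big(\frac bp\Big)-r\Big(\frac{1-b}{1-p}\Big)\Big].\tag{13}$$
Since $f''>0$, the reward $r$ is strictly increasing.

**An exponentially small capacity gap.** Define
$$C=\frac{r(2/\epsilon)-r(1/2)}{r(7/6)-r(1/2)}\ge1,\qquad M=\frac{L-1}{6C},\qquad\delta=\sigma(-M),\qquad\Theta=[-M,M].$$
The two models emit token $1$ with the following probabilities.

| | First position | After first token $1$ | After first token $0$ |
|---|---|---|---|
| Teacher | $1-\delta$ | $1/2$ | $\delta/4$ |
| Student | $p=\sigma(\theta)$ | $1/2$ | $\rho=\sigma(\theta/M)$ |

The last two columns apply to all $L-1$ remaining positions. We have $\rho\in[\frac14,\frac34]$ and $\mathrm{TV}(M)\le\delta\le e^{-M}$. For large $L$, we may take $R=1$ and $B,D_\Theta\le L$. By (13), the right side of (2) equals
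$$p(1-p)\Big[r\Big(\tfrac{1-\delta}p\Big)-r\Big(\tfrac\delta{1-p}\Big)\Big]-(1-p)\,\frac{L-1}M\,\rho(1-\rho)\Big[r\Big(\tfrac{1-\delta/4}{1-\rho}\Big)-r\Big(\tfrac\delta{4\rho}\Big)\Big].$$

Put $Z=r(7/6)-r(\delta)>0$. Since $\delta\le1/2$, the second bracket is at least $Z$. When $p\ge\epsilon/2$, the first bracket is at most $r(2/\epsilon)-r(\delta)\le CZ$. Using $\rho(1-\rho)\ge3/16$, we get
$$\dot\theta\le(1-p)\Big(C-\frac{18}{16}C\Big)Z<0\qquad\text{whenever }p\ge\epsilon/2 .$$
For large $L$, $\delta<\epsilon/2$, so the set $\{\theta\in\Theta:p<\epsilon/2\}$ is non-empty. The flow enters this set in finite time and never leaves it. There, the first token shows that $\mathrm{TV}\ge1-\delta-\epsilon/2>1-\epsilon$.

**A nonlinear parameterization, part I: a loop that always descends.** Start with a linear student with parameters $\xi\in\mathbb R^3$. Its first two tokens equal $1$ with probabilities $\sigma(\xi_1)$ and $\sigma(\xi_2)$. If the second token is $1$, the third equals $1$ with probability $\sigma(\xi_3)$. Otherwise the third token is uniform. The teacher is $\xi^\star=(z,0,0)$, where $\sigma(z)-\sigma(-z)>1-\epsilon$.

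Let $W(x)=D_f(\mathrm{Ber}(\sigma(z))\|\mathrm{Ber}(\sigma(x)))$ and $U(x)=D_f(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\sigma(x)))$. The flow (2) is $\dot\xi=-F(\xi)$, where
$$F(\xi)=\big(W'(\xi_1),\ U'(\xi_2),\ \sigma(\xi_2)\,U'(\xi_3)\big).$$
By (13), $W'(-z)\ne0$ and $U'>0$ on $(0,\infty)$.

Take a small circle $(\xi_2(\vartheta),\xi_3(\vartheta))$ of period $1$ in the half-plane $\xi_3>0$. Let $I(\vartheta)$ be the integral of $U'(\xi_2)\,d\xi_2+\sigma(\xi_2)U'(\xi_3)\,d\xi_3$ along it from $0$ to $\vartheta$. By Green's theorem, $|I(1)|=\iint\sigma'(\xi_2)U'(\xi_3)>0$. Orient the circle so that $I(1)=-a<0$. Define $\xi_1(\vartheta)$ near $-z$ by
$$W(\xi_1(\vartheta))=W(-z)-I(\vartheta)-a\vartheta .$$
For a small enough circle, this defines a smooth periodic function. We obtain a smooth embedded closed curve $\Gamma$ on which $\mathrm{TV}>1-\epsilon$ and
$$\langle F(\Gamma(\vartheta)),\Gamma'(\vartheta)\rangle=-a\qquad\text{for all }\vartheta .$$

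**A nonlinear parameterization, part II: making the loop attract.** Choose a smooth periodic orthonormal frame $e_1(\vartheta),e_2(\vartheta)$ normal to $\Gamma$. One exists because $\Gamma'$ is never parallel to the first axis. For small $n\in\mathbb R^2$, the map $X(\vartheta,n)=\Gamma(\vartheta)+n_1e_1(\vartheta)+n_2e_2(\vartheta)$ gives coordinates on a tube around $\Gamma$. For $M>0$, let
$$b_i(\vartheta)=\langle F(\Gamma(\vartheta)),e_i(\vartheta)\rangle/a,\qquad h(\vartheta,n)=\langle b(\vartheta),n\rangle-M\|n\|^2 .$$

Let $\chi(n)\in[0,1]$ be a smooth cutoff equal to $1$ near $0$. Choose its support inside the tube and small enough that $|\partial_\vartheta h|\le1/2$ on it. This choice does not depend on $M$. Define
$$\Phi\big(X(\vartheta,n)\big)=X\big(\vartheta+\chi(n)h(\vartheta,n),\,n\big),$$
and let $\Phi$ be the identity outside the tube. For each $n$, the map on $\vartheta$ is a diffeomorphism of the circle, so $\Phi$ is a diffeomorphism of $\mathbb R^3$. It fixes $\Gamma$ pointwise.

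Our student is the linear student evaluated at $\xi=\Phi(\theta)$. Let $\Theta$ be a closed ball whose interior contains $\xi^\star$ and the closed tube. The teacher is realized at $\Phi^{-1}(\xi^\star)\in\Theta$. With $J_\Phi$ the Jacobian, the flow (2) becomes $\dot\theta=-\tilde F(\theta)$, where $\tilde F=J_\Phi^\top\,(F\circ\Phi)$.

Work in the region where $\chi=1$ and $M\|n\|\le1$. There $h=O(\|n\|)$, and all implied constants below are independent of $M$. By the chain rule,
$$\langle\tilde F,\partial_\vartheta X\rangle=\big(-a+O(\|n\|)\big)(1+\partial_\vartheta h)=-a+O(\|n\|),$$
$$\langle\tilde F,e_i\rangle=\big(-a+O(\|n\|)\big)(b_i-2Mn_i)+ab_i+O(\|n\|)=2aMn_i+O(\|n\|).$$
The Gram matrix of $(\partial_\vartheta X,e_1,e_2)$ is $\mathrm{diag}(\|\Gamma'\|^2,1,1)+O(\|n\|)$. Hence the flow satisfies
$$\dot\vartheta=a/\|\Gamma'(\vartheta)\|^2+O(\|n\|),\qquad\dot n=-2aMn+O(\|n\|).$$
For large $M$, the curve $\Gamma$ is therefore a periodic orbit that attracts a neighborhood of itself exponentially fast.

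**A nonlinear parameterization, part III: SFT is gradient dominated.** As a function of $\xi$, each $\mathcal S_w$ is convex and vanishes at $\xi^\star$. Thus
$$\mathcal S_w(\theta)\le\langle\nabla\mathcal S_w(\theta),m(\theta)\rangle,\qquad m(\theta)=J_\Phi(\theta)^{-1}\big(\Phi(\theta)-\xi^\star\big).$$
Outside the closed tube, $m(\theta)=\theta-\xi^\star$, so $\theta-m(\theta)/K\in\Theta$ for every $K\ge1$. On the closed tube, $m$ is bounded and $\theta$ is bounded away from the boundary of $\Theta$, so the same holds for large $K$. Hence $\mathcal S_w(\theta)\le K\,\mathrm{gap}(\mathcal S_w,\theta)$ for all admissible $w$ and all $\theta\in\Theta$. ∎

Finally, we verify the remark after Theorem 5. On this student, sequence-level RKL equals $W(\xi_1)+U(\xi_2)+\sigma(\xi_2)U(\xi_3)$, with $W$ and $U$ formed from $f(u)=-\ln u$. A zero gradient in $\xi$ forces $\xi_3=0$, then $\xi_2=0$, and $\xi_1=z$. Since $J_\Phi$ is invertible, the gradient in $\theta$ also vanishes only at the teacher.
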